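# Minimax Rates for Learning Changes in Graphon Attachment Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, when changes in a graphon attachment network can be detected and how accurately they can be located. Suppose that the network has $T$ nodes, that the changes are at least $\Delta$ apart, and that each one moves the density of a fixed subgraph by at least $\kappa$. At confidence $1-1/T$, the detection boundary is $\kappa\Delta\asymp\log T$, and the minimax localization error is of order $\{\kappa^{-1/2}+(\kappa^2\Delta)^{-1}\}\log T$. For a constant jump in triangle density, this reduces both the spacing and the error in the theorem of Fan, Li, Leng and Wu (2025) from about $T^{5/7}$ to $\log T$. We also obtain the boundary and the rate when jumps are measured in cut distance. One randomized polynomial-time procedure attains all of these bounds, for arbitrary graphons and without knowing the jumps or the spacings.

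## 1. Introduction

Many networks grow one node at a time, and the rule by which newcomers form links may change during the growth. The graphon attachment network model (GAN-M) of Fan et al. (2025) describes this situation nonparametrically. Each node carries a latent variable and links to its predecessors according to the graphon in force when it arrives. The task is to recover the times at which the graphon changes.

Fan et al. (2025) fix a subgraph $H$ with $v$ nodes and show that its expected count is piecewise polynomial in time. They search for the breaks with a weighted-sum statistic, WESUM. Write $\kappa$ for the smallest jump in the density of $H$ and $\Delta$ for the smallest spacing. Their Theorem 3.1 states that, under the condition

$$\kappa\Delta\ge c_0(T/\Delta)^{v-1/2}\log T,\tag{1}$$

all changes are found with probability $1-O(1/T)$, with error of order

$$\left(T^{v-1/2}\sqrt{\log T}\,/\kappa\right)^{1/(v+1/2)}.\tag{2}$$

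To our knowledge, this is the only guarantee for the model, and no lower bound has been available.

Sharp results exist for neighboring problems. Wang et al. (2021) and Enikeeva & Klopp (2021) study sequences of networks in which a whole graph is observed at every time. For preferential attachment, Bhamidi et al. (2018) estimate a change-point, and Bet et al. (2023) and Du et al. (2025) identify the threshold for detecting a late one. These results do not cover GAN-M, where each pair of nodes is observed once and each step brings a new latent variable.

We find the minimax rates for GAN-M, including their logarithmic factors. The main idea is to compare the edges that a node sends to earlier nodes with those it receives from later nodes. Both involve the same latent variable, so the comparison can cancel its effect. We build two kinds of *two-sided scores* on this idea, one from rooted subgraph counts and one learned by semidefinite programming. The symmetry of graphons forces at least one of them to attain the optimal rate. A resampling lemma then raises the confidence to $1-1/T$ at the cost of a constant factor.

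Several ingredients come from earlier work. The use of subgraph counts in GAN-M is due to Fan et al. (2025). Learning a projection on one part of the data and scanning another part follows Wang & Samworth (2018) and Wang et al. (2021). Our selection of short significant intervals, and the resulting guarantee for each individual change, follow Baranowski et al. (2019) and Pilliat et al. (2023).

Section 2 sets up the problem. Section 3 gives the procedure and the upper and lower bounds, and Section 4 concludes. All proofs are in the appendix.

**Notations:** We write $[r]=\{1,\dots,r\}$ with $[0]=\varnothing$, $I(\cdot)$ for an indicator, and $\wedge,\vee$ for minimum and maximum. The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to functions on $[0,1]$. A kernel $g$ acts by $(gw)(x)=\int g(x,y)w(y)\,dy$. The simple graph $H$ has node set $[v]$ and $q\ge1$ edges. The constants $c,C>0$ depend at most on $H$ and may change from line to line.

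## 2. Problem Setup

**Definition 2.1** (GAN-M; Fan et al., 2025). Let $h_1,\dots,h_T:[0,1]^2\to[0,1]$ be symmetric measurable functions, which may depend on $T$. Let $U_i$ and $\xi_{ij}$, $i<j$, be independent and uniform on $[0,1]$. We observe the graph on $[T]$ with adjacency matrix

$$A_{ij}=A_{ji}=I\{\xi_{ij}\le h_j(U_i,U_j)\},\qquad i<j.$$

There are unknown times $1=\eta_0<\eta_1<\dots<\eta_{K+1}=T+1$ such that $h_t=h^{(k)}$ for $\eta_k\le t<\eta_{k+1}$. For $1\le k\le K$, put

$$\Delta_k=(\eta_k-\eta_{k-1})\wedge(\eta_{k+1}-\eta_k),$$

$$\kappa_k=|\hom(H,h^{(k)})-\hom(H,h^{(k-1)})|,\qquad \delta_k=\delta_\square(h^{(k)},h^{(k-1)})>0.$$

Here $\hom(H,h)=\int\prod_{uu'\in E(H)}h(x_u,x_{u'})\,dx$. The cut distance $\delta_\square(f,h)$ is the infimum of $\sup_{D,D'}|\int_{D\times D'}(f-h)|$ over measure-preserving relabelings of $h$ (Lovász, 2012).

**Remark 2.2** (Conventions). The original model allows any finite seed graph. Our upper bound covers this case, since one can keep a single seed node as node 1 and discard the others. As in the proofs of Fan et al. (2025), the graphon is one fixed function within each segment.

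### 2.1. Rooted Subgraph Counts

Let $L_1,\dots,L_v,R_1,\dots,R_v$ be disjoint groups of $m$ nodes. Let node $j$ arrive after all the $L$ groups and before all the $R$ groups. For $r\in[v]$ and $B\subseteq[v]\setminus\{r\}$, define

$$N_j(r,B)=m^{1-v}\sum_{\varphi}\prod_{uu'\in E(H)}A_{\varphi(u)\varphi(u')}.$$

The sum runs over maps with $\varphi(r)=j$, with $\varphi(u)\in L_u$ for $u\in B$, and with $\varphi(u)\in R_u$ for the remaining $u$. Our basic contrast is

$$Z_j=\sum_{r=1}^v\{N_j(r,[r-1])-N_j(r,\varnothing)\}.\tag{3}$$

When $H$ is an edge, $Z_j$ is the fraction of $L_1$ adjacent to $j$ minus the fraction of $R_1$ adjacent to $j$.

Given graphons $f,h$ and $B\subseteq[v]$, let $F_B(x_1,\dots,x_v)$ be the product over the edges of $H$ that uses $f$ on edges contained in $B$ and $h$ on all other edges. Integrating out every variable except $x_u$, set

$$\phi^u_{B,B'}(x_u)=\int(F_B-F_{B'})\,dx_{-u}.$$

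**Lemma 2.3.** *Suppose that the $L$ groups lie in segment $k-1$ and the $R$ groups lie in segment $k$. Put $f=h^{(k-1)}$ and $h=h^{(k)}$. Then $\operatorname{Var}(Z_j\mid U_j)\le v^3/m$, and*

$$\mathbb E(Z_j\mid U_j)=\begin{cases}\sum_r\phi^r_{[r],\varnothing}(U_j),&j<\eta_k,\\ \sum_r\phi^r_{[r-1],\varnothing}(U_j),&j\ge\eta_k.\end{cases}$$

*The mean of $Z_j$ before the change minus its mean after the change equals $\hom(H,f)-\hom(H,h)$.*

Thus $Z_j$ records the full jump, while its conditional mean given $U_j$ vanishes when $f=h$.

### 2.2. Why Not WESUM?

Cumulative counts retain the noise of the latent variables. Take $H$ to be an edge and $h_t(x,y)=xy$. Let $N_H(G_r)=2\sum_{i<j\le r}A_{ij}$ and $Y=T^{-1/2}\sum_{r\le T}N_H(G_r)$. Projection onto the individual latent variables gives

$$\operatorname{Var}Y\ge\sum_{i=1}^T\operatorname{Var}\mathbb E(Y\mid U_i)=\frac1{12T}\sum_{i=1}^T\Big(\sum_{r=i}^T(r-1)\Big)^2\asymp T^4.$$

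Lemma A.7 of Fan et al. (2025) would imply $\operatorname{Var}Y=O(T^3)$. The discrepancy arises in the proof of their Lemma A.5, which conditions on the latent variables but centers at the unconditional mean. We therefore compare our results with (1) and (2) as stated, and use neither lemma.

## 3. Learning Changes via Two-Sided Scores

### 3.1. Two-Sided Scores

Let $\ell=\lceil\log_2T\rceil$, and let $\Lambda$ be the set of integer powers of two in $[1/T,T]$.

**Layouts.** A layout is a pair of positive integers $(t,m)$ such that $n=72vm$ satisfies $n\ge\ell$, $t-3n\ge1$ and $t+3n\le T+1$. It divides $[t-3n,t+3n)$ into six consecutive blocks of $n$ nodes. In order of arrival, they are the *left reference*, *left training*, *left test*, *right test*, *right training* and *right reference* blocks.

**Panels.** Divide each reference block into $vm$ cells of 72 consecutive nodes. A panel takes one node from every cell, independently and uniformly. In order of arrival, its nodes form the groups $L_1,\dots,L_v,R_1,\dots,R_v$. We draw $T$ independent panels for each layout. Every panel supplies the following scores for the test nodes $j$.

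1. **Count scores.** For each $\lambda\in\Lambda$, let $S_j=(-1)\vee(\lambda Z_j\wedge1)$.

2. **Learned scores.** Let $X_j\in\{0,1\}^{2m}$ list the edges between $j$ and $L_1\cup R_1$. For a positive semidefinite matrix $W$, put
$$S_W(x)=1\wedge\sqrt{x^\top Wx}.$$
Fix $\ell$ disjoint chunks of $\lfloor n/\ell\rfloor$ nodes in the right training block. For each $\theta\in\Lambda$ and each union $\Gamma$ of at least $\ell/2$ chunks, maximize the average of $S_W(X_i)$ over the left training block, subject to
$$W\succeq0,\qquad\operatorname{tr}W\le\theta^2,\qquad\frac1{|\Gamma|}\sum_{i\in\Gamma}X_i^\top WX_i\le\theta^2.\tag{4}$$
Take a feasible $\hat W$ whose value is within $\theta$ of the maximum, and let $S_j=S_{\hat W}(X_j)$.

For each score and each $d\in[n]$, put $D_i=S_{t-i}-S_{t+i-1}$ and

$$\tilde S_{t,d}=\frac{|\sum_{i=1}^dD_i|}{(\sum_{i=1}^dD_i^2)^{1/2}},\qquad\text{with }0/0=0.\tag{5}$$

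### 3.2. Algorithm

1. Compute (5) for every layout, panel, score and radius $d$.
2. Flag the integer interval $J(t,d)=\{j:|j-t|<d\}$ if one of its statistics exceeds $4\sqrt{\log T}$.
3. Visit the flagged intervals in order of increasing radius, breaking ties arbitrarily. Keep an interval if it is disjoint from all those already kept.
4. Return the kept intervals, their number $\hat K$, and their centers as the estimated change-points.

There are at most $T^6$ statistics. Each count score takes $O(T^v)$ operations, and each learned score requires a semidefinite program solved to accuracy $\theta\ge1/T$. The running time is therefore polynomial for fixed $H$.

### 3.3. Theoretical Results

We say that $\eta_k$ is *located within* $\epsilon$ if a returned interval contains $\eta_k$, contains no other change-point, and has its center within $\epsilon$ of $\eta_k$.

**Theorem 3.1.** *There are constants $C_0,C_1$, depending only on $H$, such that for every GAN-M with $T\ge1000$ the following statements hold together with probability at least $1-1/T$.*

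*(i) Every returned interval contains a change-point.*

*(ii) Every $\eta_k$ with $\kappa_k\Delta_k\ge C_0\log T$ is located within*

$$C_1\left(\frac1{\sqrt{\kappa_k}}+\frac1{\kappa_k^2\Delta_k}\right)\log T.\tag{6}$$

*(iii) Every $\eta_k$ with $\delta_k\Delta_k\ge C_0\log T$ and $\delta_k^2\Delta_k\ge C_0$ is located within $C_1\delta_k^{-1/2}\log T$.*

*In particular, $\hat K=K$ if each change-point meets the condition of (ii) or of (iii).*

For the converse, let $\mathcal M_H(\kappa,\Delta)$ be the class of models with $\kappa_k\ge\kappa$ and $\Delta_k\ge\Delta$ for all $k$, including the models with $K=0$. Define $\mathcal M_\square(\delta,\Delta)$ in the same way, using $\delta_k\ge\delta$.

**Theorem 3.2.** *There are constants $c,C$, depending only on $H$, such that the following hold for $0<\kappa,\delta\le c$, integers $1\le d\le\Delta\le T/4$, and all estimators, randomized or not.*

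*(i) For the number of changes,*

$$\sup_{\mathcal M_H(\kappa,\Delta)}\mathbb P(\hat K\ne K)\ge\tfrac12e^{-C\kappa\Delta},\qquad\sup_{\mathcal M_\square(\delta,\Delta)}\mathbb P(\hat K\ne K)\ge\tfrac12e^{-C\delta\Delta}.$$

*The second supremum is also at least $1/4$ when $\delta^2\Delta\le c$.*

*(ii) With the suprema restricted to $K\ge1$,*

$$\sup_{\mathcal M_H(\kappa,\Delta)}\mathbb P(|\hat\eta_1-\eta_1|\ge d/2)\ge\tfrac14e^{-Cd(\sqrt\kappa\,\wedge\,\kappa^2\Delta)},$$

$$\sup_{\mathcal M_\square(\delta,\Delta)}\mathbb P(|\hat\eta_1-\eta_1|\ge d/2)\ge\tfrac14e^{-Cd\sqrt\delta}.$$

*Both bounds persist if $\eta_1\in\{t_0,t_0+d\}$ is known, for any given integer $t_0\in[\Delta+1,T+1-3\Delta]$.*

We record four consequences.

1. **Optimality.** By Theorem 3.2(i), the conditions in Theorem 3.1 are necessary up to constants. When they hold and $T$ is large, take $d$ in Theorem 3.2(ii) to be a small multiple of the corresponding upper bound. The probability of an error of at least $d/2$ is then at least $T^{-1/2}/4$. So both localization rates are minimax at confidence $1-1/T$.

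2. **Comparison with WESUM.** Our condition removes the factor $(T/\Delta)^{v-1/2}$ from (1). Theorem 3.2(i) shows that the constant $c_0$ there cannot be arbitrarily small. Under our condition, (6) is at most $C(\kappa^{-1/2}\log T+\kappa^{-1})$. Since $\kappa^{-1}=O(T/\log T)$, this is always of smaller order than (2). For triangles and $\Delta\asymp T$, the errors compare as follows, with logarithms omitted.

| Jump $\kappa$ | Bound (2) | Minimax rate (6) |
|---|---|---|
| constant | $T^{5/7}$ | $1$ |
| $T^{-1/2}$ | $T^{6/7}$ | $T^{1/4}$ |
| $T^{-3/4}$ | $T^{13/14}$ | $T^{1/2}$ |

3. **Two regimes.** The terms of (6) cross at $\kappa=\Delta^{-2/3}$, whatever the subgraph. Above this level, a hardest change affects only a fraction of order $\sqrt\kappa$ of the nodes, and one must wait for such a node to arrive. Below it, a hardest change shifts all edge probabilities slightly.

4. **Choice of $H$.** Part (iii) applies even when $\kappa_k=0$. Any change of constant cut distance is thus located within $O(\log T)$ once its spacing is a large multiple of $\log T$. No informative subgraph needs to be known.

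## 4. Summary

We have found the detection boundary and the minimax localization rate in GAN-M, both for jumps in a subgraph density and for jumps in cut distance. The contribution is theoretical: our procedure has a running time of high polynomial degree and is much slower than WESUM. Attaining the same rates with a fast method remains open, as does finding the sharper rates that may hold for uniformly sparse graphons.

## A. Appendix

### A.1. Proofs

**Proof of Lemma 2.3.** An edge uses $f$ exactly when both endpoints precede $\eta_k$. Hence $\mathbb E\{N_j(r,B)\mid U_j=x_r\}$ equals $\int F_{B\cup\{r\}}\,dx_{-r}$ for $j<\eta_k$, and $\int F_B\,dx_{-r}$ otherwise. Since $F_{\{r\}}=F_\varnothing$, the conditional means follow. The difference of the means telescopes:

$$\sum_{r=1}^v\int(F_{[r]}-F_{[r-1]})=\hom(H,f)-\hom(H,h).$$

Given $U_j$, two summands of $N_j(r,B)$ are independent unless their maps share a node other than $j$. At most a fraction $v/m$ of the pairs do so, and each covariance is at most $1/4$. Each of the $2v$ counts in (3) therefore has conditional variance at most $v/(4m)$. The triangle inequality in $L^2$ gives the bound $v^3/m$. ∎

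**Proof of Theorem 3.1.** Step 1 excludes false flags. Step 2 finds a good score at each sufficiently strong change, Step 3 shows that it flags a short interval, and Step 4 analyzes the selection.

For a given layout, let $\mathcal F$ be generated by the panel draws and by all $U_i,\xi_{ij}$ whose indices lie outside the test blocks.

**Step 1.** Given $\mathcal F$, a score at a test node $j$ is a function of $U_j$ and of the edge variables joining $j$ to the panel. These inputs are i.i.d. over test nodes. The function depends on $j$ only through $h_j$, because an edge to a later panel node uses the graphon of that later node. This holds even if the other blocks contain changes.

If $J(t,d)$ contains no change-point, then $h_{t-d}=\dots=h_{t+d-1}$. The $D_i$ in (5) are then conditionally independent and symmetric. As in Efron (1969), we condition further on their absolute values. Hoeffding's inequality gives

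$$\mathbb P(\tilde S_{t,d}>4\sqrt{\log T})\le2T^{-8}.$$

There are at most $T^2$ layouts, $T$ panels per layout, $|\Lambda|(1+2^\ell)\le3T^2$ scores per panel, and $T/6$ radii. With probability at least $1-2T^{-2}$, every flagged interval therefore contains a change-point.

**Step 2.** Fix $k$ satisfying the condition of (ii) or (iii). Put

$$f=h^{(k-1)},\qquad h=h^{(k)},\qquad g=f-h,\qquad t=\eta_k,\qquad m=\lfloor\Delta_k/(216v)\rfloor.$$

For large $C_0$, the pair $(t,m)$ is a layout, $m\ge\Delta_k/(432v)$, and $3n\le\Delta_k$. The three left blocks have graphon $f$, and the three right blocks have graphon $h$.

Write $\mathbb E_-$ and $\mathbb E_+$ for the expectation, given $\mathcal F$, of a quantity evaluated at a left or a right test node. Call a score $S$ *separating at level $b$* if

$$\mu:=|\mathbb E_-S-\mathbb E_+S|\ge b\qquad\text{and}\qquad\mathbb E_-S^2+\mathbb E_+S^2\le4\mu.$$

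Let $\varepsilon\le1/13000$ be the absolute constant of Lemma A.3. We choose positive numbers $a,p,s$ satisfying

$$p^2\le a\le p\le s\le1\wedge\varepsilon^2ma^2,\qquad\log T\le\varepsilon ma.\tag{7}$$

Let $\mathcal W_s=\{w:\|w\|_\infty\le1,\ \|w\|_2^2\le s\}$. By Lemma A.1, at least one of the following holds:

$$\int\big(1\wedge(p/a)|gw|\big)\ge p\quad\text{for some }w\in\mathcal W_s,\tag{8}$$

$$\|gw\|_1\le3a\quad\text{for all }w\in\mathcal W_s.\tag{9}$$

For (ii), take $a=\kappa_k/C_H$ and $p=s=\sqrt a\wedge\varepsilon^2ma^2$, where $C_H\ge1$ is the constant of Lemma A.4. For large $C_0$ we have $\varepsilon^2ma\ge\log T\ge1$, which gives (7). We apply Lemma A.3 under (8), and Lemma A.4 under (9).

For (iii), take $a=\delta_k/4$, $p=\sqrt a$ and $s=1$. Again (7) holds for large $C_0$. Now (9) is impossible, since it would give $\delta_k\le\sup_{w\in\mathcal W_1}\|gw\|_1\le3\delta_k/4$. Thus Lemma A.3 applies.

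In either case, with probability at least $1-9T^{-3}$, some score of this layout is separating at level $p/10$.

**Step 3.** Condition on $\mathcal F$ and fix such a score. Let $d=\lceil13000\log T/p\rceil$. By (7), $d\le m\le n$, and $d\mu\ge1300\log T$. The $D_i$ are conditionally i.i.d., with $|D_i|\le2$, mean $\pm\mu$, and second moment at most $8\mu$.

Bernstein's inequality shows that $|\sum_iD_i|\ge d\mu/2$, except with probability $2e^{-d\mu/70}$. Since $e^y\le1+2y$ on $[0,1]$, the conditional mean of $e^{D_i^2/4}$ is at most $e^{4\mu}$. Hence $\sum_iD_i^2\le20d\mu$, except with probability $e^{-d\mu}$. With conditional probability at least $1-T^{-3}$, therefore,

$$\tilde S_{\eta_k,d}\ge\sqrt{d\mu/80}>4\sqrt{\log T},$$

and $J(\eta_k,d)$ is flagged.

**Step 4.** Take a union bound over Step 1, over $k$, and over the two cases. The total failure probability is at most $22T^{-2}\le1/T$. Outside this event, (i) holds.

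By the selection rule, the flagged interval $J(\eta_k,d)$ meets a kept interval $J(t',d')$ with $d'\le d$, possibly itself. Every point of $J(t',d')$ is at distance less than $3d\le\Delta_k$ from $\eta_k$. This interval contains a change-point, which can only be $\eta_k$. Consequently,

$$|t'-\eta_k|\le d-1\le13000\log T/p.$$

Substituting the two choices of $p$ proves (ii) and (iii). The kept intervals are disjoint, so (i) gives $\hat K\le K$. Equality follows when every change-point is located. ∎

**Proof of Theorem 3.2.** We use standard two-point bounds (Tsybakov, 2009, Chapter 2). For a test between two laws, the larger error probability is at least $(1-\mathrm{TV})/2$. This is at least a quarter of their squared Hellinger affinity. Also, $\mathrm{TV}\le\sqrt{\chi^2}/2$.

*Rare hubs.* Let $f=\frac12+\frac12I(x\wedge y\le s)$ with $s\le1/2$. Relative to the constant graphon $1/2$, the density of $H$ differs by at least $2^{-q}s$, and the cut distance is at least $s/2$. Compare the constant model with the model that changes from $f$ to $1/2$ at time $\Delta+1$. Built from the same $U_i,\xi_{ij}$, the two graphs coincide when $U_1,\dots,U_\Delta>s$. Thus $1-\mathrm{TV}\ge(1-s)^\Delta\ge e^{-2s\Delta}$. Taking $s=2^q\kappa$ or $s=2\delta$ gives the displayed bounds in (i).

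*Hidden communities.* Replace $f$ by $\frac12+4\delta\sigma(x)\sigma(y)$, where $\sigma=\pm1$ on the two halves of $[0,1]$. Its cut distance from $1/2$ is at least $\delta$. Introducing two independent copies of the latent variables gives, for independent uniform signs $\epsilon_i$,

$$1+\chi^2=\mathbb E\prod_{i<j\le\Delta}(1+64\delta^2\epsilon_i\epsilon_j)\le\mathbb E\exp\Big\{32\delta^2\Big(\sum_{i\le\Delta}\epsilon_i\Big)^2\Big\}\le(1-64\delta^2\Delta)^{-1/2}.$$

For $\delta^2\Delta\le3/256$, we obtain $\chi^2\le1$ and $\mathrm{TV}\le1/2$. This completes (i).

*A rare clique.* Let $f=\frac12+\frac12I(x\vee y\le s)$. The two jump sizes relative to $1/2$ are at least $2^{-q}s^2$ and $s^2/2$. Compare changes from $f$ to $1/2$ at times $t_0$ and $t_0+d$. The graphs coincide if $U_j>s$ for all $j\in J:=[t_0,t_0+d)$, so $1-\mathrm{TV}\ge e^{-2sd}$. Taking $s=\sqrt{2^q\kappa}$ or $s=\sqrt{2\delta}$ gives the square-root terms in (ii).

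*A small shift.* Choose $\omega$ so that $\omega(U_1)$ has density $\nu(y)=16\sin^2(8\pi y)I(1/8\le y\le1/4)$. Put $f_0(x,y)=\omega(x)+\omega(y)$ and $\beta=4^q\kappa$. Consider two models with successive graphons $f_0$, $f_0+\beta$ and $0$. Their first change-points are $t_0$ and $t_0+d$, and both have the second at $t_1=t_0+2\Delta$. Since $f_0\ge1/4$, both belong to $\mathcal M_H(\kappa,\Delta)$ for small $c$.

Reveal $V_i=\omega(U_i)+\beta I(i\in J)$ in the first model and $V_i=\omega(U_i)$ in the second. This can only decrease the affinity. The function $\sqrt\nu$ is absolutely continuous on $\mathbb R$, and $\int\{(\sqrt\nu)'\}^2=64\pi^2$. Hence the laws of $V$ have affinity at least $(1-32\pi^2\beta^2)^d$.

Given $V$, the edges are independent. For $i<j<t_1$, the edge probability in the second model is $V_i+V_j+\beta I(j\ge t_0+d)$. In the first model it is the same expression minus $\beta I(i\in J)$. So at most $2d\Delta$ probabilities differ. On the common support of $V$ they lie in $[1/4,3/4]$, and each such edge has affinity at least $1-\beta^2$. The total affinity is at least

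$$(1-32\pi^2\beta^2)^d(1-\beta^2)^{2d\Delta}\ge e^{-Cd\kappa^2\Delta}.$$

Taking the stronger of the last two constructions proves (ii). ∎

### A.2. Lemmas

Throughout this section we use the setting of Step 2 and assume (7). The first lemma uses the symmetry of $g$ and is the source of the exponent $1/2$ in (6).

**Lemma A.1.** *At least one of (8) and (9) holds.*

*Proof.* Suppose that (8) fails. For every $w\in\mathcal W_s$, the set $E_w=\{|gw|>a/p\}$ then has measure less than $p$, and $\int_{E_w^c}|gw|<a$. Fix $w\in\mathcal W_s$, and let $w'$ equal $\operatorname{sign}(gw)$ on $E_w$ and zero elsewhere. Then $w'\in\mathcal W_s$ and $\|gw'\|_\infty\le p$. Splitting the integral at $E_{w'}$ gives $\|gw'\|_1\le a+p^2$. By symmetry,

$$\|gw\|_1\le a+\langle w',gw\rangle=a+\langle gw',w\rangle\le2a+p^2\le3a.\qquad∎$$

For a single panel with $N$ nodes, the bounded differences inequality gives a deviation of order $b\sqrt{N\log T}$. The next lemma reduces this to order $b\log T$ for the best of the $T$ panels. Its proof is a negative-moment bound in the spirit of reverse hypercontractivity (Mossel et al., 2013).

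**Lemma A.2.** *Let $N=2vm$. Let $Q:[0,1]^N\to[0,\infty)$ be measurable with integral $\bar Q$, and suppose that changing one coordinate changes $Q$ by at most $b>0$. With probability at least $1-2T^{-3}$, the latent vector of at least one panel satisfies $Q\le2\bar Q+48b\log T$.*

*Proof.* Define

$$\Psi=\frac{(Q-2\bar Q)_+}{72b}\wedge\frac23\log T.$$

One coordinate changes $\Psi$ by at most $1/72$. Markov's inequality gives $\int\Psi\le\frac13\log T$. Let $\Psi_i$ be $\Psi$ with its last $N-i$ coordinates integrated out, and let $U_{i,1},\dots,U_{i,72}$ be the latent variables in cell $i$. Put

$$M_i=72^{-i}\sum_{l_1,\dots,l_i\in[72]}\exp\{-\Psi_i(U_{1,l_1},\dots,U_{i,l_i})\},$$

so that $M_0\ge T^{-1/3}$.

Condition on the first $i-1$ cells. Then $M_i/M_{i-1}$ is a convex combination, with fixed weights, of variables

$$Y=\frac1{72}\sum_{l=1}^{72}e^{-\psi(U_{i,l})},\qquad\text{where }\int\psi=0\text{ and }|\psi|\le\frac1{72}.$$

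With $V=\int\psi^2$, we have $V/3\le\mathbb EY-1\le V$ and

$$\mathbb E(Y-1)^2\le V^2+e^{1/36}V/72\le V/60.$$

Since $Y\ge e^{-1/72}$, Taylor's theorem gives $Y^{-18}\le1-18(Y-1)+240(Y-1)^2$. Therefore $\mathbb EY^{-18}\le1-6V+4V\le1$. Convexity of $y\mapsto y^{-18}$ and induction yield $\mathbb EM_N^{-18}\le M_0^{-18}\le T^6$. Thus $M_N\ge T^{-1/2}$ with probability at least $1-T^{-3}$.

Let $\alpha$ be the fraction of all possible panels that satisfy the claimed bound. Every other panel has $\Psi=\frac23\log T$, so $M_N\le\alpha+T^{-2/3}$. When $M_N\ge T^{-1/2}$, all $T$ draws miss with probability at most $\exp(-T^{1/2}+T^{1/3})$. This is at most $T^{-3}$ for $T\ge1000$. ∎

**Lemma A.3.** *If $\varepsilon$ is a sufficiently small absolute constant and (8) holds, then with probability at least $1-9T^{-3}$ some learned score is separating at level $p/10$.*

*Proof.* **A good direction.** Take $w$ from (8), and let $\lambda_0=p/a$. For a panel, define $z\in\mathbb R^{2m}$ by $z_i=\lambda_0w(U_i)/m$ on $L_1$ and $z_i=-\lambda_0w(U_i)/m$ on $R_1$. Put

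$$\zeta_j=z^\top X_j-\lambda_0(gw)(U_j)I(j<\eta_k),\qquad Q=\|z\|+(\mathbb E_-\zeta^2)^{1/2}+(\mathbb E_+\zeta^2)^{1/2}.$$

The quantity $Q$ is a function of the panel's latent vector.

Given $U_j$ alone, $z^\top X_j$ is a sum of $2m$ independent terms, each with second moment at most $\lambda_0^2s/m^2$, and $\zeta_j$ is its centered version. By (7), both $\mathbb E\zeta_j^2$ and $\mathbb E\|z\|^2$ are at most $2\lambda_0^2s/m\le2\varepsilon^2p^2$. Hence $\bar Q\le3\sqrt2\,\varepsilon p$.

With the edge variables held fixed, changing one panel latent variable changes each of $\|z\|$ and $\zeta_j$ by at most $2\lambda_0/m$. Apply Lemma A.2 with $b=6\lambda_0/m$, noting that $\lambda_0\log T/m\le\varepsilon p$. Except with probability $2T^{-3}$, some panel has $Q\le300\varepsilon p$.

Condition on the reference latent variables and the panel draws, and fix the first such panel. The training vectors are now independent, with the same laws as the test vectors on their own side. By (7), we can choose $\theta\in\Lambda$ with $4800\varepsilon p\le\theta<9600\varepsilon p$. For $W^*=zz^\top$, (8) and $Q\le\theta/16$ give

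$$\operatorname{tr}W^*\le\theta^2,\qquad\mathbb E_+X^\top W^*X\le\theta^2/256,\qquad\mathbb E_-S_{W^*}\ge p-\theta.\tag{10}$$

**Feasibility.** We use the median-of-means argument. By Markov's inequality, the average of $X_i^\top W^*X_i$ over a chunk exceeds $\theta^2$ with probability at most $2^{-8}$. More than half of the chunks do so with probability at most $2^\ell2^{-4\ell}\le T^{-3}$. Otherwise $W^*$ satisfies (4) for some $\Gamma$.

**Uniform deviations.** Let $\mathcal S=\{S_W:W\succeq0,\ \operatorname{tr}W\le\theta^2\}$. For a Gaussian vector $\gamma\sim N(0,W)$, we have $\sqrt{x^\top Wx}=\sqrt{\pi/2}\,\mathbb E|\gamma^\top x|$ and $\mathbb E\|\gamma\|\le\theta$. Consider an i.i.d. sample of size $n'\ge n/4$ and independent uniform signs $\epsilon_i$. Two applications of the contraction principle (Ledoux & Talagrand, 1991) bound the Rademacher average:

$$\mathbb E\sup_{S\in\mathcal S}\frac1{n'}\sum_i\epsilon_iS(X_i)\le\sqrt{\frac\pi2}\,\theta\,\mathbb E\sup_{\|y\|\le1}\frac1{n'}\sum_i\epsilon_i|y^\top X_i|\le\theta\sqrt{\frac{\pi m}{n'}}\le\theta.$$

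We use the following case of Bartlett et al. (2005, Corollary 3.5). Suppose that a class of $[0,1]$-valued functions has Rademacher average at most $\theta$. Write $P$ and $\hat P$ for the population and sample means. With probability at least $1-2e^{-x}$, every $S$ in the class satisfies

$$PS\le2\hat PS+\rho,\qquad\hat PS\le2PS+\rho,\qquad\text{where }\rho=1408\theta+63x/n'.$$

Apply this with $x=4\log T$ to the left training block and to every $\Gamma$. There are at most $3T$ such samples, each of size at least $n/4$. The total failure probability is at most $6T^{-3}$, and (7) gives $\rho\le1409\theta$.

**Conclusion.** Take $\hat W$ for a $\Gamma$ that makes $W^*$ feasible. Let $\hat P$ be the left training average. With absolute constants $C$, (10) and the choice of $\hat W$ give

$$p\le2\hat PS_{W^*}+C\theta\le2\hat PS_{\hat W}+C\theta\le4\mathbb E_-S_{\hat W}+C\theta.$$

By (4) and the Cauchy–Schwarz inequality, the average of $S_{\hat W}$ over $\Gamma$ is at most $\theta$. Hence $\mathbb E_+S_{\hat W}\le C\theta$.

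For small $\varepsilon$, we obtain $\mathbb E_-S_{\hat W}\ge p/5$ and $\mathbb E_+S_{\hat W}\le p/10$. So $\mu\ge p/10$, and the two means sum to at most $3\mu$. Since $S_{\hat W}^2\le S_{\hat W}$, the score is separating. ∎

**Lemma A.4.** *There is a constant $C_H\ge1$ with the following property. If (9) holds and $\kappa_k\ge C_Ha$, then with probability at least $1-3T^{-3}$ some count score is separating at level $p$.*

*Proof.* **Rooted differences.** We first show that every $\phi=\phi^u_{B,B'}$ has a decomposition

$$\phi=\phi_1+\phi_2,\qquad\|\phi_1\|_1\le3qa,\qquad\|\phi_2\|_2\le3qa/\sqrt p.\tag{11}$$

As in the counting lemma (Lovász, 2012), replace one edge at a time. This writes $F_B-F_{B'}$ as a sum of at most $q$ terms. In the term for an edge $ij$, fix all variables except $x_i,x_j$. Because $H$ is simple, the term has the form $\pm\alpha(x_i)g(x_i,x_j)\beta(x_j)$, with $\alpha,\beta$ taking values in $[0,1]$.

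Integrate this term against $w(x_u)$, where $w\in\mathcal W_p\subseteq\mathcal W_s$. There are two cases.

- If $u$ is an endpoint, say $u=j$, then $w\beta\in\mathcal W_p$, and (9) bounds the integral by $3a$ in absolute value.
- Otherwise, $\sqrt p\,\beta\in\mathcal W_p$ gives $|\langle\alpha,g\beta\rangle|\le3a/\sqrt p$. Since $\|w\|_1\le\sqrt p$, the bound is again $3a$.

Thus $|\langle\phi,w\rangle|\le3qa$ for all $w\in\mathcal W_p$.

Let $\phi_1$ be the restriction of $\phi$ to a set of measure $p$ on which $|\phi|$ is largest, and let $\phi_2=\phi-\phi_1$. Taking $w=\operatorname{sign}\phi_1$ gives $\|\phi_1\|_1\le3qa$, and hence $\|\phi_2\|_\infty\le3qa/p$. If $\|\phi_2\|_2>3qa/\sqrt p$, then $w=\sqrt p\,\phi_2/\|\phi_2\|_2$ belongs to $\mathcal W_p$ and has $\langle\phi,w\rangle>3qa$. This contradiction proves (11).

**Size of the score.** By (7), $1\le p/a\le m$, so there is $\lambda\in\Lambda$ with $p/(2a)<\lambda\le p/a$. Let $\varrho(y)=y^2\wedge|y|$. This function is 2-Lipschitz, so $\varrho(y+y')\le2|y|+y'^2$.

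For a fixed choice of panel nodes, Lemma 2.3 and (11) give $Z_j=Z'+Z''$ with

$$\mathbb E|Z'|\le Ca,\qquad\mathbb EZ''^2\le C(a^2/p+1/m)\le Ca^2/p.$$

The last inequality uses (7). On both sides of the change, therefore,

$$\mathbb E\varrho(\lambda Z_j)\le Cp.\tag{12}$$

**The conditional jump.** Put $\hat\kappa=\mathbb E_-Z-\mathbb E_+Z$ and $\kappa^*=\hom(H,f)-\hom(H,h)$. By Lemma 2.3, $\mathbb E\hat\kappa=\kappa^*$. We claim that

$$\mathbb E|\hat\kappa-\kappa^*|\le Ca.\tag{13}$$

The counts $N_j(r,\varnothing)$ contribute nothing to $\hat\kappa$. The count $N_j(r,[r-1])$ contributes an average of terms $\chi(\varphi)\in[-1,1]$. Each term depends only on the latent and edge variables among the nodes $\varphi(u)$, $u\ne r$. Let $\bar\chi$ be their common mean. With $\phi^u=\phi^u_{[r],[r-1]}$, we have $\mathbb E\{\chi(\varphi)\mid U_{\varphi(u)}\}=\phi^u(U_{\varphi(u)})$. Following Hoeffding (1948), write

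$$\chi(\varphi)-\bar\chi=\sum_{u\ne r}\{\phi^u(U_{\varphi(u)})-\bar\chi\}+\tilde\chi(\varphi).$$

Averaging one linear term over $\varphi$ gives a centered average of $m$ i.i.d. variables. By (11) and $mp\ge1$, its mean absolute value is at most $6qa+3qa/\sqrt{mp}\le9qa$.

The remainders satisfy $|\tilde\chi|\le2v$ and have mean zero given any single latent variable. Two remainders with no common panel node are independent. Two with exactly one common panel node are independent given its latent variable, and so are uncorrelated. At most a fraction $v^2/m^2$ of the pairs share more nodes. The average remainder thus has $L^2$ norm at most $2v^2/m\le2v^2a$. Summing over $r$ proves (13).

**A good panel.** Define

$$Q'=\lambda|\hat\kappa-\kappa^*|+\mathbb E_-\varrho(\lambda Z)+\mathbb E_+\varrho(\lambda Z).$$

This is a function of the panel's latent variables and its internal edge variables. By (12) and (13), $\mathbb EQ'\le Cp$.

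Changing one panel latent variable changes $Z_j$ by at most $2v/m$. Changing one internal edge variable changes it by at most $2v/m^2$. The corresponding changes in $Q'$ are at most $12v\lambda/m$ and $12v\lambda/m^2$.

Apply Lemma A.2 to the conditional mean $Q$ of $Q'$ given the panel's latent vector. Since $\lambda\log T/m\le p$, some panel has $Q\le Cp$, except with probability $2T^{-3}$. The first such panel is determined independently of the edge variables, and it has at most $2v^2m^2$ internal pairs. Conditionally on the latent variables and the draws, McDiarmid's inequality gives, except with probability $T^{-3}$,

$$Q'\le Q+C\lambda\sqrt{\log T}/m\le C'p.$$

Here $C'\ge1$ depends only on $H$.

**Conclusion.** The count score with this panel and this $\lambda$ satisfies $|S-\lambda Z|\le\varrho(\lambda Z)$ and $S^2\le\varrho(\lambda Z)$. With $C_H=4C'$, it follows that

$$\mu\ge\lambda\kappa_k-Q'\ge2C'p-C'p=C'p,\qquad\mathbb E_-S^2+\mathbb E_+S^2\le Q'\le\mu.$$

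The score is therefore separating at level $p$. ∎
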